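\documentclass[draftclsnofoot]{IEEEtran}
\onecolumn
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{A Short Proof of the Coding Theorem for Finite State Channels with Time-Invariant Deterministic Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the coding theorem of Permuter, Weissman and Goldsmith for finite state channels with finite alphabets, where a fixed function of each output is fed back to the encoder. The decoder multiplies scores of short blocks, each score being a likelihood ratio averaged over the state in which the block might have begun. Markov's inequality and iterated conditioning then show that the worst-state directed information rate is achievable, with the same error exponent as in the original proof. No superadditivity argument, typicality or ergodic decomposition is needed. For an indecomposable channel without intersymbol interference we deduce that $C=\lim_{N\to\infty}\frac1N\max I(X^N\to Y^N)$, where the directed information is evaluated with a stationary initial state and the codes work from every initial state. The stationary distribution, which is specified in the journal version of the theorem but not in the 2006 preprint, cannot be replaced by an arbitrary one: we give a two-state channel for which the formula fails under every other initial distribution.
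\end{abstract}

\begin{IEEEkeywords}
Feedback capacity, finite state channel, directed information, code-tree, random coding, mismatched decoding.
\end{IEEEkeywords}

\section{Introduction}\label{s_intro}

Feedback leaves the capacity of a memoryless channel unchanged \cite{Shannon56}, but it can help when the channel has memory. Without feedback, an indecomposable finite state channel (FSC) has capacity $\lim\frac1N\max I(X^N;Y^N)$ \cite{BBT58,Gallager68}. With feedback, mutual information also counts the influence of outputs on later inputs. Massey \cite{Massey90}, building on Marko \cite{Marko73}, therefore replaced it by the directed information
\begin{equation}
I(X^N\to Y^N)\triangleq\sum_{i=1}^N I(X^i;Y_i|Y^{i-1}).
\end{equation}

Permuter, Weissman and Goldsmith \cite{PWG06,PWG09} proved the corresponding coding theorem for FSCs whose feedback $z_i$ is a fixed function of the output $y_i$. They showed that the directed information rate of the worst initial state is achievable on every FSC \cite[Theorem 14]{PWG06}, and that an indecomposable FSC without intersymbol interference (ISI) has capacity
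\begin{equation}\label{e_main}
C=\lim_{N\to\infty}\frac1N\max_{Q(x^N||z^{N-1})}I(X^N\to Y^N)
\end{equation}
\cite[Theorem 17]{PWG06}. Their proof adapts Gallager's analysis of maximum likelihood (ML) decoding \cite[Sec.~5.9]{Gallager68}. The likelihood of a long block does not factor over sub-blocks, so the proof has to establish superadditivity of the error exponents by Minkowski's inequality, uniform convergence of these exponents, and a second superadditivity property for directed information. The same method, applied to concatenated code-trees, was later used for multiple access and compound channels \cite{PW07,SP09}.

Two other approaches are known. Tatikonda and Mitter \cite{TM09} obtain an information-spectrum formula, which yields (\ref{e_main}) when information stability can be verified. Kim \cite{Kim08}, whose aim is closest to ours, gives a simple alternative proof in the setting of sliding-block channels with stationary ergodic noise. It rests on the ergodic theorem, the ergodic decomposition of block processes, and strong typicality.

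In this paper we avoid these tools by choosing a decoding metric that does factor. For a short block and each state $s$, we form the likelihood ratio that the decoder would use if it knew that the block began in $s$. The score of the block is the average of these ratios over $s$. For a wrong message the score has mean at most one, whatever the output. For the true message it is at least $1/|\cS|$ times the ratio of the true state, whatever that state is. These two observations let us treat the blocks one at a time, as for a memoryless channel, at a cost of $\log|\cS|$ bits per block. The limits in the capacity formulas then exist because the achievable rates meet Fano's bound.

One point in the statement of (\ref{e_main}) needs care. Its right side involves a distribution of the initial state. The preprint \cite{PWG06} leaves this distribution unspecified, and its Theorem 16 asserts that the choice is immaterial. We show by example that this assertion is false. We therefore prove (\ref{e_main}) with the stationary distribution, as it is stated in the journal version \cite{PWG09}. In the example, no other distribution gives the capacity.

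Most of our ingredients are known. Code-trees go back to Shannon \cite{Shannon61}, and their relation to directed information (Lemma \ref{l_tree}) appears in \cite{TM09,Kim08}. Independent code-trees are concatenated in \cite{PW07,SP09}, following \cite{LT98}. The use of Markov's inequality for wrong codewords is from \cite{Shannon57,LF12}. Combined with Gallager's parameter $\rho$, it is a standard bound in mismatched decoding \cite{Scarlett20}. Gallager's decoder also averages over the initial state, but it averages likelihoods, and does so once for the whole codeword. An initial segment in which feedback is ignored was used by Dabora and Goldsmith \cite{DG13} for indecomposable channels. What we add is the score that is normalized for each state and averaged afresh in every block, the resulting proof, and the example.

Section \ref{s_model} fixes the model and Section \ref{s_results} lists the results. Section \ref{s_trees} relates code-trees to directed information. Sections \ref{s_ach} and \ref{s_conv} prove achievability and the converse for every FSC, and Section \ref{s_indec} deduces (\ref{e_main}). Section \ref{s_example} contains the example, and Section \ref{s_concl} concludes.

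\section{Channel Model and Preliminaries}\label{s_model}

We write $x^i=(x_1,\dots,x_i)$ and $x_i^j=(x_i,\dots,x_j)$, and take logarithms to base 2. The input, output and state alphabets $\mathcal X,\mathcal Y,\cS$ are finite. At time $i$ the channel draws $(Y_i,S_i)$ from a fixed kernel $P(y_i,s_i|x_i,s_{i-1})$. Given $(X_i,S_{i-1})$, this draw is independent of the past, the message and any randomness in the code. The encoder then learns $z_i=z(y_i)$, where $z:\mathcal Y\to\mathcal Z$ is an arbitrary fixed function. The initial state $S_0$ is independent of the message and the code, and neither terminal knows it.

An $(N,M)$ code consists of encoding maps $x_i(m,z^{i-1})$, for $1\le i\le N$ and $1\le m\le M$, and a decoding map $\hat m(y^N)$. Its error probability for message $m$ and initial state $s_0$ is $P_{e,m}(s_0)$. As in \cite{PWG06}, a rate $R\geq0$ is {\it achievable} if there are $(N,\lceil2^{NR}\rceil)$ codes, $N=1,2,\dots$, with $\max_{m,s_0}P_{e,m}(s_0)\to0$. The {\it capacity} $C$ is the supremum of the achievable rates.

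In the causal conditioning notation of \cite{Kramer98,PWG06}, input distributions and the channel are described by
\begin{equation}
Q(x^n||z^{n-1})=\prod_{i=1}^nQ(x_i|x^{i-1},z^{i-1}),\qquad
P(y^n||x^n,s_0)=\sum_{s_1^n}\prod_{i=1}^nP(y_i,s_i|x_i,s_{i-1}).
\end{equation}
Together they give the joint distribution
\begin{equation}\label{e_joint}
P(x^n,y^n|s_0)=Q(x^n||z^{n-1})P(y^n||x^n,s_0).
\end{equation}
We write $I_\mu(\cdot)$ for an information computed with $S_0\sim\mu$, and $I(\cdot|s)$ when $S_0=s$. Define
\begin{equation}\label{e_Cn}
\underline C_n\triangleq\frac1n\max_{Q(x^n||z^{n-1})}\min_{s_0}I(X^n\to Y^n|s_0),\qquad
C_n(\mu)\triangleq\frac1n\max_{Q(x^n||z^{n-1})}I_\mu(X^n\to Y^n).
\end{equation}
The maxima exist by continuity and compactness.

\section{Main Results}\label{s_results}

The first three results hold for every feedback function $z$.
\begin{itemize}
\item {\bf Achievable rate:} For every FSC and every $n$, all rates $0\le R<\underline C_n-\frac1n\log|\cS|$ are achievable (Theorem \ref{t_ach}). The error probability decays exponentially, uniformly over messages and initial states, and the exponent of \cite{PWG06} is attained (Theorem \ref{t_exp}).

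\item {\bf Converse:} For every FSC, the limit $\underline C=\lim\underline C_N$ exists and equals $C$. Also, $C\le\liminf C_N(\mu)$ for every $\mu$ (Theorem \ref{t_conv}).

\item {\bf Capacity:} For an indecomposable FSC without ISI whose state chain has stationary distribution $\pi$,
\begin{equation}\label{e_cap}
C=\lim_{N\to\infty}\frac1N\max_{Q(x^N||z^{N-1})}I_\pi(X^N\to Y^N).
\end{equation}
More generally, this holds with or without ISI if the state chain under some constant input has $\pi$ as its only stationary distribution (Theorem \ref{t_cap}).

\item {\bf Initial distribution:} There are an indecomposable FSC without ISI and a feedback function for which $\lim C_N(\mu)>C$ whenever $\mu\ne\pi$ (Proposition \ref{p_example}).
\end{itemize}

\section{Code-trees and directed information}\label{s_trees}

A {\it code-tree} $u$ of depth $n$ assigns an input letter $u_i(z^{i-1})$ to each node $z^{i-1}\in\mathcal Z^{i-1}$, $1\le i\le n$. There are finitely many such trees. To {\it send} $u$ is to transmit $X_i=u_i(Z^{i-1})$. If $u(z^{n-1})$ denotes the $n$ letters on the path $z^{n-1}$, then sending $u$ from state $s$ produces the output distribution
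\begin{equation}\label{e_W}
W_s(y^n|u)=P(y^n||u(z^{n-1}),s).
\end{equation}
Random code-trees are always drawn independently of $S_0$.

\begin{lemma}\label{l_tree}
{\it Directed information as mutual information.} As $U$ ranges over the random code-trees of depth $n$, the function
\begin{equation}\label{e_Q}
Q(x^n||z^{n-1})=\Pr\{U(z^{n-1})=x^n\}
\end{equation}
ranges over exactly the causal conditioning distributions. Sending $U$ produces the joint distribution (\ref{e_joint}), and for every $\mu$,
\begin{equation}\label{e_identity}
I_\mu(U;Y^n)=I_\mu(X^n\to Y^n).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Given $Q$, label the tree from the root down, drawing the letter at node $z^{i-1}$ from $Q(\cdot|x^{i-1},z^{i-1})$, where $x^{i-1}$ are the letters of its ancestors. This gives (\ref{e_Q}). Conversely, given $U$, the chain rule factors the right side of (\ref{e_Q}) into the terms $\Pr\{U_i(z^{i-1})=x_i\,|\,U_j(z^{j-1})=x_j,\ j<i\}$. These have the form $Q(x_i|x^{i-1},z^{i-1})$, with an arbitrary choice where the condition has probability zero. Averaging $\mathbf 1\{U(z^{n-1})=x^n\}P(y^n||x^n,s_0)$ over $U$ gives (\ref{e_joint}).

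Finally, $X^i$ is a function of $(U,Y^{i-1})$, and $P(y^i|u)=\sum_s\mu(s)P(y^i||x^i,s)$ depends on $u$ only through $x^i$. The same is then true of $P(y_i|u,y^{i-1})$, so $H(Y_i|U,Y^{i-1})=H(Y_i|X^i,Y^{i-1})$. Subtracting both sides from $H(Y_i|Y^{i-1})$ and summing over $i$ gives (\ref{e_identity}).
\end{IEEEproof}

In (\ref{e_Cn}) we may thus replace directed information by the mutual information between $U$ and $Y^n$, and maximize over random code-trees.

\section{Proof of Achievability}\label{s_ach}

Fix a depth $n$ and a random code-tree $U$ of that depth. Let $\E_s$ denote expectation over $(U,Y^n)$ when $U$ is sent from state $s$. For each $s$, let $g_s(u,y^n)\ge0$ be a function that satisfies
\begin{equation}\label{e_norm}
\E\,g_s(U,y^n)\le1\qquad\text{for every fixed }y^n.
\end{equation}
The main example is the likelihood ratio (\ref{e_ratio}) below. The {\it score} of a block is
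\begin{equation}\label{e_score}
g(u,y^n)\triangleq\frac1{|\cS|}\sum_{s\in\cS}g_s(u,y^n).
\end{equation}
It also satisfies (\ref{e_norm}), and $g\ge g_s/|\cS|$ for every $s$.

\subsection{Random generation of the code}

{\bf Encoding scheme:} Given $N$ and $M$, let $k=\lfloor N/n\rfloor$. Draw independent copies $U_{m,j}$ of $U$, for $1\le m\le2M$ and $1\le j\le k$. For message $m$, send $U_{m,1},\dots,U_{m,k}$ in succession, each tree reading only the feedback from its own block. Fill the remaining $N-kn$ positions with a fixed letter.

{\bf Decoding scheme:} Let $\mathbf Y_j=Y_{(j-1)n+1}^{jn}$. The decoder chooses the message with the largest product
\begin{equation}
G_m\triangleq\prod_{j=1}^kg(U_{m,j},\mathbf Y_j),
\end{equation}
breaking ties in favor of the smallest index.

\subsection{Decoding error bound}

\begin{lemma}\label{l_code}
Let $0<\rho\le1$ and $\lambda<\infty$, and suppose that, in addition to (\ref{e_norm}),
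\begin{equation}\label{e_lambda}
|\cS|^\rho\,\E_s\!\left[g_s(U,Y^n)^{-\rho}\right]\le\lambda\qquad\text{for every }s.
\end{equation}
Then for all $N$ and $M$ there is an $(N,M)$ code with
\begin{equation}\label{e_bound}
P_{e,m}(s_0)\le4|\cS|M^\rho\lambda^{\lfloor N/n\rfloor}\qquad\text{for all }m,s_0.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Suppose that message $m$ of the random code is sent from state $s_0$.

{\it The true message.} Condition on the transmitted trees and the outputs of the first $j-1$ blocks, and on $S_{(j-1)n}=s$. The tree $U_{m,j}$ is independent of all these, so $(U_{m,j},\mathbf Y_j)$ is conditionally distributed as $(U,Y^n)$ sent from $s$. Since $g\ge g_s/|\cS|$, the conditional mean of $g(U_{m,j},\mathbf Y_j)^{-\rho}$ is at most $\lambda$, whatever the value of $s$. Applying this for $j=k,k-1,\dots,1$ gives
\begin{equation}\label{e_true}
\E\,G_m^{-\rho}\le\lambda^k.
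\end{equation}
In particular, $G_m>0$ almost surely.

{\it The wrong messages.} Condition on all the transmitted trees and on $Y^N$. The trees of a message $m'\ne m$ remain independent copies of $U$, so by (\ref{e_norm}) the conditional mean of $G_{m'}$ is at most one. By Markov's inequality, the event $G_{m'}\ge G_m$ has conditional probability at most $1/G_m$. Hence
\begin{equation}
\E\,P_{e,m}(s_0)\stackrel{(a)}{\le}\E\min\left\{1,\frac{2M}{G_m}\right\}
\stackrel{(b)}{\le}(2M)^\rho\,\E\,G_m^{-\rho}
\stackrel{(c)}{\le}2M^\rho\lambda^k.
\end{equation}
Here (a) is the union bound, (b) uses $\min\{1,t\}\le t^\rho$, and (c) uses (\ref{e_true}).

{\it Expurgation.} It follows that some realization of the code satisfies
\begin{equation}\label{e_avg}
\frac1{2M}\sum_{m=1}^{2M}\sum_{s_0}P_{e,m}(s_0)\le2|\cS|M^\rho\lambda^k.
\end{equation}
For at least $M$ messages the inner sum is at most twice the right side. Keep $M$ of them. Deleting their competitors creates no new errors, so (\ref{e_bound}) holds.
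\end{IEEEproof}

Remark: The ML decoder for a uniform initial state, which is the one used in \cite{PWG06}, minimizes the left side of (\ref{e_avg}). We may switch to it before expurgating, so all our achievability results also hold with ML decoding.

\begin{theorem}\label{t_ach}
For every FSC and every $n$, each rate $0\le R<\underline C_n-\frac1n\log|\cS|$ is achievable, with $\max_{m,s_0}P_{e,m}(s_0)$ exponentially small in $N$.
\end{theorem}

\begin{IEEEproof}
By Lemma \ref{l_tree}, there is a random code-tree $U$ with $I(U;Y^n|s)>nR+\log|\cS|$ for every $s$. Take
\begin{equation}\label{e_ratio}
g_s(u,y^n)=\frac{W_s(y^n|u)}{\E\,W_s(y^n|U)},
\end{equation}
with the value $0$ where the denominator vanishes. Then (\ref{e_norm}) holds. When $U$ is sent from $s$, the variable $g_s(U,Y^n)$ is almost surely positive and its logarithm has mean $I(U;Y^n|s)$. The finite sum
\begin{equation}
\varphi_s(\rho)=\E_s\!\left[\left(\frac{2^{nR}|\cS|}{g_s(U,Y^n)}\right)^{\!\rho}\,\right]
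\end{equation}
therefore has $\varphi_s(0)=1$ and $\varphi_s'(0)=[nR+\log|\cS|-I(U;Y^n|s)]\ln2<0$. As $\cS$ is finite, there are $\rho\in(0,1]$ and $\theta<1$ with $\varphi_s(\rho)\le\theta$ for all $s$. Apply Lemma \ref{l_code} with $\lambda=\theta2^{-\rho nR}$ and $M=\lceil2^{NR}\rceil\le2^{NR+1}$. It gives
\begin{equation}
P_{e,m}(s_0)\le8|\cS|2^{nR}\,\theta^{\lfloor N/n\rfloor}
\end{equation}
for all $m$ and $s_0$.
\end{IEEEproof}

\subsection{Error exponent}

A second choice of $g_s$ in Lemma \ref{l_code} recovers the exponent of \cite[Theorem 14]{PWG06}. This refinement is not used in the later sections. Let
\begin{align}
E_{o,n}(\rho,Q,s)&\triangleq-\frac1n\log\sum_{y^n}\left[\sum_{x^n}Q(x^n||z^{n-1})P(y^n||x^n,s)^{\frac1{1+\rho}}\right]^{1+\rho},\label{e_Eo}\\
F_n(\rho)&\triangleq\max_Q\min_sE_{o,n}(\rho,Q,s)-\frac{\rho\log|\cS|}n,\label{e_Fn}\\
E_r(R)&\triangleq\sup_{n\ge1}\ \sup_{0\le\rho\le1}\,[F_n(\rho)-\rho R].
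\end{align}
The exponent in \cite{PWG06} is $\max_\rho[\lim_nF_n(\rho)-\rho R]$, which cannot exceed $E_r(R)$. (The last term of (\ref{e_Fn}) is printed there with a plus sign, which does not affect the limit.)

\begin{theorem}\label{t_exp}
For every FSC, every $R\ge0$ and $\epsilon>0$, and all sufficiently large $N$, there is an $(N,\lceil2^{NR}\rceil)$ code with $P_{e,m}(s_0)\le2^{-N[E_r(R)-\epsilon]}$ for all $m$ and $s_0$. Moreover, $E_r(R)>0$ if $R<\sup_n[\underline C_n-\frac1n\log|\cS|]$.
\end{theorem}

The proof is in the Appendix. The next theorem identifies the last supremum as $\underline C$.

\section{Upper bound and existence of the limit}\label{s_conv}

\begin{theorem}\label{t_conv}
For every FSC, the limit $\underline C=\lim_N\underline C_N$ exists, and
\begin{equation}\label{e_general}
C=\underline C=\sup_n\left[\underline C_n-\frac{\log|\cS|}n\right].
\end{equation}
In addition, $C\le\liminf_NC_N(\mu)$ for every initial distribution $\mu$.
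\end{theorem}

\begin{IEEEproof}
Let $R$ be achieved by codes with $\epsilon_N=\max_{m,s_0}P_{e,m}(s_0)\to0$. Each message defines a code-tree of depth $N$. Let $U$ be the tree of a uniformly chosen message. The output depends on the message only through $U$, so Fano's inequality and data processing give
\begin{equation}
(1-\epsilon_N)NR-1\le I_\mu(U;Y^N)\qquad\text{for every }\mu.
\end{equation}
By Lemma \ref{l_tree}, the left side is at most $NC_N(\mu)$. The same $U$ serves for all point masses $\mu$, so the left side is also at most $N\underline C_N$. Thus $C\le\liminf C_N(\mu)$ and $C\le\liminf\underline C_N$. Together with Theorem \ref{t_ach} and $C\ge0$, this yields
\begin{equation}
\limsup_{n\to\infty}\underline C_n\le\sup_n\left[\underline C_n-\frac{\log|\cS|}n\right]\le C\le\liminf_{N\to\infty}\underline C_N,
\end{equation}
so all four quantities are equal.
\end{IEEEproof}

\section{Indecomposable channels without ISI}\label{s_indec}

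For an input letter $a$, let $P_a(s'|s)=\sum_yP(y,s'|a,s)$, and let $P_a^t$ be the $t$th power of this transition matrix. The channel is {\it without ISI} if $P_a$ does not depend on $a$. Such a channel is {\it indecomposable} \cite[Definition 1]{PWG06} if $P_a^t(s|s_0)-P_a^t(s|s_0')\to0$ for all $s,s_0,s_0'$. Averaging $s_0$ and $s_0'$ over two stationary distributions shows that they coincide. Uniqueness of the stationary distribution is all that we use, so the theorem also covers a periodic chain with a single ergodic class.

\begin{theorem}\label{t_cap}
Suppose that for some input letter $a$ the matrix $P_a$ has a unique stationary distribution $\pi$, as is the case for every indecomposable FSC without ISI. Then $\lim_NC_N(\pi)$ exists and equals $C$; that is, (\ref{e_cap}) holds.
\end{theorem}

\begin{IEEEproof}
By Theorem \ref{t_conv}, it suffices to show that $\underline C\ge\limsup_nC_n(\pi)$. We let the encoder wait until the state is nearly stationary.

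Put $\pi_{L,s_0}=\frac1L\sum_{t=0}^{L-1}P_a^t(\cdot|s_0)$. Applying $P_a$ changes each entry of this vector by at most $1/L$. Its limit points as $L\to\infty$ are therefore stationary, so it converges to $\pi$. Given $0<\epsilon<1$, fix $L$ such that
\begin{equation}\label{e_mix}
\pi_{L,s_0}(s)\ge(1-\epsilon)\pi(s)\qquad\text{for all }s,s_0.
\end{equation}
Let $U$ be a random code-tree of depth $n$ with $I_\pi(U;Y^n)=nC_n(\pi)$. Let $T$ be uniform on $\{0,\dots,L-1\}$ and independent of $U$. Form the tree $\tilde U$ of depth $n+L$ that sends $a$ for $T$ steps, discards the feedback from those steps, sends $U$, and then sends $a$ until the end. For every $s_0$,
\begin{align}
I(\tilde U;Y^{n+L}|s_0)
&\stackrel{(a)}{=}I(T,U;Y^{n+L}|s_0)\nonumber\\
&\ge I(U;Y_{T+1}^{T+n}|T,s_0)\nonumber\\
&\stackrel{(b)}{\ge}I(U;Y_{T+1}^{T+n}|S_T,T,s_0)-\log|\cS|\nonumber\\
&\stackrel{(c)}{=}\sum_s\pi_{L,s_0}(s)\,I(U;Y^n|s)-\log|\cS|\nonumber\\
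&\stackrel{(d)}{\ge}(1-\epsilon)\,nC_n(\pi)-\log|\cS|,
\end{align}
where $I(U;Y^n|s)$ refers to sending $U$ alone from state $s$. Step (a) holds because $\tilde U$ is a function of $(T,U)$ and the output depends on $(T,U)$ only through $\tilde U$. Step (b) uses the general inequality $I(U;Y|S)\le I(U;Y,S)\le I(U;Y)+H(S)$. Step (c) holds because $S_T\sim\pi_{L,s_0}$ and $U$ is independent of $(T,S_T)$. Step (d) uses (\ref{e_mix}) and
\begin{equation}
\sum_s\pi(s)I(U;Y^n|s)=I_\pi(U;Y^n,S_0)\ge I_\pi(U;Y^n).
\end{equation}
By Lemma \ref{l_tree}, we have shown that $(n+L)\underline C_{n+L}\ge(1-\epsilon)nC_n(\pi)-\log|\cS|$. Divide by $n$, let $n\to\infty$, and then let $\epsilon\to0$.
\end{IEEEproof}

\section{Dependence on the initial distribution}\label{s_example}

A state chain can forget its initial value even though an encoder that knows this value can track the state forever. Kaijser \cite{Kaijser75} observed a phenomenon of this kind for hidden Markov chains. Here it prevents us from replacing $\pi$ in (\ref{e_cap}) by an arbitrary distribution.

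Let $\cS=\{0,1\}$, and let each new state be a fair bit, independent of the past and of the input. The input is a pair of bits $X_i=(A_i,D_i)$, and the output is $Y_i=(Z_i,V_i)$, where
\begin{equation}
Z_i=S_{i-1}\oplus S_i,\qquad
V_i=\begin{cases}D_i&\text{if }A_i=S_{i-1},\\ \text{erasure}&\text{otherwise.}\end{cases}
\end{equation}
Only $Z_i$ is fed back. This channel is indecomposable and without ISI, and $\pi$ is uniform.

\begin{proposition}\label{p_example}
For this channel $C=3/2$, whereas for the initial distribution with $\mu(0)=\alpha$,
\begin{equation}\label{e_example}
\lim_{N\to\infty}C_N(\mu)=\log(2^\alpha+2^{1-\alpha}).
\end{equation}
This limit exceeds $C$ unless $\alpha=1/2$.
\end{proposition}

\begin{IEEEproof}
Send any random code-tree $U$, and put $B_i=A_i\oplus Z_1\oplus\dots\oplus Z_{i-1}$. Since $Z_1\oplus\dots\oplus Z_{i-1}=S_0\oplus S_{i-1}$, the bit $D_i$ gets through exactly when $B_i=S_0$. The sequence $Z^N$ is uniform and independent of $(U,S_0)$. Hence $B_i$, a function of $(U,Z^{i-1})$, is independent of $S_0$. With $p_i=\Pr\{B_i=0\}$ and $h$ the binary entropy function,
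\begin{align}
I_\mu(U;Y^N|S_0)&\stackrel{(a)}{=}H(V^N|Z^N,S_0)\le\sum_{i=1}^NH(V_i|S_0)\nonumber\\
&\stackrel{(b)}{\le}\sum_{i=1}^N\left[h(p_i)+\alpha p_i+(1-\alpha)(1-p_i)\right]\nonumber\\
&\stackrel{(c)}{\le}N\log(2^\alpha+2^{1-\alpha}).
\end{align}
Step (a) holds because $Z^N$ is independent of $(U,S_0)$ and $V^N$ is a function of $(U,Z^N,S_0)$. In (b), the erasure indicator has conditional entropy $h(p_i)$, and an unerased symbol adds at most one bit. In (c), each summand is maximized at $p^*=2^\alpha/(2^\alpha+2^{1-\alpha})$.

Equality holds throughout if the encoder draws all the bits $B_i,D_i$ independently in advance, with $D_i$ fair and $p_i=p^*$, and sends $A_i=B_i\oplus Z_1\oplus\dots\oplus Z_{i-1}$. Removing the conditioning on $S_0$ changes the information by at most one bit, so Lemma \ref{l_tree} gives (\ref{e_example}). Theorem \ref{t_cap} now gives $C=\log(2\sqrt2)=3/2$. The last claim is the inequality between the arithmetic and geometric means.
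\end{IEEEproof}

For a deterministic initial state the limit is $\log3$. The best-state rate $\overline C$ of \cite{PWG06} thus exceeds $\underline C=3/2$, contrary to Theorem 16 there. The proof of that theorem treats the information gained after time $n$, conditioned on $S_n$, as independent of $s_0$. With feedback, however, later inputs can depend on $s_0$ through $Z^n$. The gap is not caused by our worst-state error criterion: for $0<\alpha<1$, the error averaged over $S_0\sim\mu$ tends to zero only if it does so from both states.

\section{Conclusion and future work}\label{s_concl}

Averaging likelihood ratios over the starting state of each block reduces achievability for FSCs with deterministic feedback to one elementary estimate, Lemma \ref{l_code}. Fano's inequality then gives the converse and the existence of the limit. For indecomposable channels without ISI, a waiting period replaces the worst initial state by a stationary one.

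The channel of Section \ref{s_example} feeds back only part of its output. It would be useful to characterize the channels and feedback functions for which (\ref{e_main}) holds under every initial distribution. Another direction is to apply the score (\ref{e_score}) to the multiple access and compound settings of \cite{PW07,SP09}.

\appendices
\section{Proof of Theorem \ref{t_exp}}

We use the variational form of Gallager's function \cite{Arimoto76}, and verify the two facts about it that we need. Fix $n$, $0<\rho\le1$, and a random code-tree $U$ with corresponding distribution $Q$. Put
\begin{equation}
\Phi_s(y^n)=\E\!\left[W_s(y^n|U)^{\frac1{1+\rho}}\right],\qquad
g_s^*(u,y^n)=\frac{W_s(y^n|u)^{\frac1{1+\rho}}}{\Phi_s(y^n)},
\end{equation}
with $g_s^*=0$ where $\Phi_s=0$. By (\ref{e_W}) and (\ref{e_Q}), $\Phi_s(y^n)$ is the inner sum in (\ref{e_Eo}). The function $g_s^*$ satisfies (\ref{e_norm}), and
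\begin{equation}\label{e_tilt}
\E_s\!\left[g_s^*(U,Y^n)^{-\rho}\right]=\sum_{y^n}\Phi_s(y^n)^{1+\rho}=2^{-nE_{o,n}(\rho,Q,s)}.
\end{equation}
If $Q$ attains the maximum in (\ref{e_Fn}), then Lemma \ref{l_code} applies with $\lambda=2^{-nF_n(\rho)}$. It gives $(N,\lceil2^{NR}\rceil)$ codes with
\begin{equation}
\max_{m,s_0}P_{e,m}(s_0)\le K\,2^{-N[F_n(\rho)-\rho R]},
\end{equation}
where $K$ does not depend on $N$. For $\rho=0$ this bound is trivial. Also, $E_r(R)$ is finite, because $\Phi_s(y^n)\ge\E\,W_s(y^n|U)\ge|\mathcal Y|^{-n}$ for some $y^n$, which gives $E_{o,n}\le2\log|\mathcal Y|$. Choosing $n$ and $\rho$ with $F_n(\rho)-\rho R\ge E_r(R)-\epsilon/2$ proves the first claim.

For the second claim, choose $n$ with $R<\underline C_n-\frac1n\log|\cS|$, and take $U$, $g_s$, $\rho$ and $\theta$ from the proof of Theorem \ref{t_ach}. Fix $y^n$, abbreviate $W_s=W_s(y^n|U)$ and $g_s=g_s(U,y^n)$, and restrict the following expectations to the event $W_s>0$. H\"older's inequality and (\ref{e_norm}) give
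\begin{equation}
\Phi_s(y^n)^{1+\rho}
=\left(\E\!\left[(W_sg_s^{-\rho})^{\frac1{1+\rho}}\,g_s^{\frac\rho{1+\rho}}\right]\right)^{1+\rho}
\le\E\!\left[W_sg_s^{-\rho}\right](\E\,g_s)^\rho
\le\E\!\left[W_sg_s^{-\rho}\right].
\end{equation}
Summing over $y^n$ and using (\ref{e_tilt}), we obtain
\begin{equation}
2^{-nF_n(\rho)}\le|\cS|^\rho\max_s\E_s\!\left[g_s(U,Y^n)^{-\rho}\right]\le\theta\,2^{-\rho nR}.
\end{equation}
Since $\theta<1$, it follows that $E_r(R)\ge F_n(\rho)-\rho R>0$. \hfill$\blacksquare$

\end{document}
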